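\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\CC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\numberwithin{equation}{section}

\begin{document}
\title[The cuts of weak phase retrieval]{Classifying the cuts of weak phase retrieval in real $\ell^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C15, 03E15}
\keywords{Real Hilbert frames, Phase retrieval, Weak phase retrieval, Analytic sets.}

\begin{abstract}
By a theorem of Casazza and Akrami, two vectors $x\ne\pm y$ which a real weak phase retrievable frame cannot distinguish determine a partition of the coordinates. If $x,y$ have no common zero coordinate, this is a cut, that is, a partition into two nonempty sets. We determine which families of cuts come from a single such frame for real $\ell^2$: (1) They are exactly the analytic sets of cuts; (2) If every proper coordinate projection of the frame must do phase retrieval, they are exactly the $F_\sigma$ sets. In particular, one weak phase retrievable frame for $\ell^2$, with bounds arbitrarily close to $1$, realizes every cut. In $\RR^n$ with $n$ even, we construct $2n-1$ vectors which do weak phase retrieval and realize $2^{n-2}$ of the $2^{n-1}-1$ cuts. For large $n$, most families of cuts come from no frame for $\RR^n$.
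\end{abstract}

\maketitle

\section{Introduction}

Frames go back to Duffin and Schaeffer \cite{DS}. Balan, Casazza and Edidin \cite{BCE} asked when the magnitudes of the frame coefficients determine a real vector up to sign, and found that the answer is the complement property. For phase retrieval by projections see \cite{CCPW}, and for infinite dimensions see \cite{CCD,BCCHT}.

Weak phase retrieval, introduced in \cite{BCNT} and studied in \cite{BCGJT,ACRHD}, asks only for the signs of the coordinates. Casazza and Akrami \cite{CA} proved that the ambiguities it leaves in $\RR^n$ are very rigid: away from their common zeros, two vectors with the same measurements have at most two coordinate ratios. So each ambiguous pair partitions the coordinates. They also studied frames all of whose proper coordinate projections do phase retrieval. For these frames there are no common zeros, and every partition is a cut into two sets.

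This classification treats one pair at a time. One may hope to improve it by relating the cuts of different pairs, or by showing that a single frame has few of them. We show how far such an improvement can go. In $\ell^2$ the only restriction is topological. The sets of cuts of weak phase retrievable frames are exactly the analytic sets, and under the hypothesis on projections they are exactly the $F_\sigma$ sets. Thus all cuts can occur at once. In $\RR^n$ there are further restrictions, but more than half of the cuts can occur at once if $n$ is even, and more than a quarter if $n\ge3$ is odd.

We know of no earlier results on the set of cuts of a frame. The closest constructions are in \cite{CCD}, where an arbitrary frame for $\ell^2$ is perturbed to create an ambiguity, and in \cite[Theorem 6.2]{BCCHT}, where finitely supported vectors are made orthogonal to one given vector by changing a distant coordinate. We use distant corrections as well, but we must create a continuum of prescribed ambiguities and exclude all others. The form of our answer has a precedent in operator theory. The point spectra of bounded operators are the bounded $F_\sigma$ sets for separable Hilbert space \cite{Nik}, and the bounded analytic sets for separable Banach spaces \cite{Kau}.

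Sections 2 and 3 contain notation and the known results we need. Section 4 treats $\RR^n$. In Section 5 we construct frames for $\ell^2$ with prescribed ambiguities, and in Section 6 we deduce the classification, which is Theorem \ref{T:main}.

\section{Preliminaries}

All spaces are real. We put $[n]=\{1,\dots,n\}$ and $\mathbb H=\ell^2(\Gamma)$, where $\Gamma=[n]$ with $n\ge2$ or $\Gamma=\NN=\{1,2,\dots\}$. The canonical basis is $\{e_j\}$, the coordinates of $x$ are $x(j)$, and $P_J$ is the orthogonal projection onto $\ell^2(J)$. For $\epsilon\in\{\pm1\}^\Gamma$, the vector $\epsilon x$ has coordinates $\epsilon(j)x(j)$.

\begin{definition}
A countable family $X=\{x_i\}$ in $\mathbb H$ is a \textbf{frame} with bounds $0<A\le B<\infty$ if
\[ A\|x\|^2\le\sum_i|\ip{x}{x_i}|^2\le B\|x\|^2\quad\mbox{for all }x\in\mathbb H. \]
A pair $x\ne\pm y$ is \textbf{ambiguous} if $|\ip{x}{x_i}|=|\ip{y}{x_i}|$ for all $i$. If there is no ambiguous pair, $X$ does \textbf{phase retrieval}.
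\end{definition}

\begin{definition}
A \textbf{null pair} of $X$ is a pair $(u,v)$ of nonzero vectors with $\ip{u}{x_i}\ip{v}{x_i}=0$ for all $i$.
\end{definition}

The pair $x,y$ is ambiguous if and only if $(x+y,x-y)$ is a null pair. This is the observation behind the complement property \cite{BCE,CCD}.

A subset of a Polish space $E$ is \textbf{analytic} if it is the projection of a Borel subset of $E\times E'$ for some Polish space $E'$. Equivalently, it is the projection of a $G_\delta$ subset of $E\times\{0,1\}^\NN$. Every uncountable Polish space has analytic subsets which are not Borel. For these facts see \cite[Section 14]{Kec}. We also need a counting result.

\begin{theorem}[\cite{RBG}]\label{T:zero}
Let $f_1,\dots,f_M$ be real polynomials of degree at most $d$ in $k$ variables. As $z$ runs through $\RR^k$, the set $\{i:f_i(z)=0\}$ takes at most $\binom{Md+k}{k}$ values.
\end{theorem}

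\section{Weak phase retrieval and cuts}

We use the definition of \cite{BCNT} both in $\RR^n$ and in $\ell^2$.

\begin{definition}
A frame does \textbf{weak phase retrieval} if for each ambiguous pair $x,y$ the numbers $x(j)y(j)$ are all nonnegative or all nonpositive.
\end{definition}

The next proposition is a form of \cite[Theorems 2 and 8]{CA}; see also \cite[Corollary 3.5]{BCGJT} and \cite{ACRHD}. We include the argument because we need it in $\ell^2$.

\begin{proposition}\label{P:wpr}
A frame does weak phase retrieval if and only if each of its null pairs has the form $(u,c\,\epsilon u)$ with $c\ne0$ and $\epsilon\in\{\pm1\}^\Gamma$.
\end{proposition}

\begin{proof}
Assume weak phase retrieval and let $(u,v)$ be a null pair of unit vectors. Since $u+v,u-v$ is ambiguous, the numbers $u(j)^2-v(j)^2$ are all nonnegative or all nonpositive. Their sum is zero, so they all vanish. Conversely, if $x+y=u$ and $x-y=c\,\epsilon u$, then $4x(j)y(j)=(1-c^2)u(j)^2$.
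\end{proof}

Here $\epsilon$ cannot be constant, since $u$ is not orthogonal to the whole frame.

\begin{definition}
A \textbf{cut} is an unordered partition $\{J,J^c\}$ of $\Gamma$ into two nonempty sets. The frame $X$ \textbf{realizes} it if there is an ambiguous pair $a,b$ whose supports are exactly $J$ and $J^c$. We write $\CC(X)$ for the set of cuts realized by $X$.
\end{definition}

We identify a cut with the sign sequence which has its two parts as level sets and starts with $1$. So the set of all cuts is
\[ \Omega=\{\epsilon\in\{\pm1\}^\Gamma:\epsilon(1)=1,\ \epsilon\mbox{ is not constant}\}, \]
and we give it the product topology. Taking $u=a+b$ shows that
\begin{equation}\label{E:cut}
\epsilon\in\CC(X)\iff(u,\epsilon u)\mbox{ is a null pair for some $u$ with no zero coordinate.}
\end{equation}

\begin{remark}
Let $X$ do weak phase retrieval and let $x,y$ be ambiguous with no common zero coordinate. By Proposition \ref{P:wpr}, $2x=(1+c\epsilon)u$ and $2y=(1-c\epsilon)u$. So the ratio $x(j):y(j)$ takes two values, on the two parts of a cut in $\CC(X)$. Conversely, if $a,b$ realize a cut, then $\theta a+b,\ a+\theta b$ is ambiguous for every $\theta\ne\pm1$. Hence $\CC(X)$ consists precisely of the partitions which \cite[Theorem 8]{CA} attaches to ambiguous pairs without common zeros.
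\end{remark}

\begin{definition}
A frame $\{x_i\}$ has the \textbf{projection property} if $\{P_Jx_i\}$ does phase retrieval in $\ell^2(J)$ for every proper subset $J$ of $\Gamma$.
\end{definition}

This is the condition studied in \cite[Theorem 9]{CA}. The null pairs of $\{P_Jx_i\}$ in $\ell^2(J)$ are the null pairs of $X$ supported in $J$. So, as in that theorem, the projection property holds if and only if no null pair has a common zero coordinate.

\section{Two Orthonormal Bases Realize Half of the Cuts in Even Dimensions}

Two orthonormal bases of $\RR^n$ can do phase retrieval \cite{CCPW}. We choose two whose transition matrix is skew-symmetric and otherwise generic. Let $U_{I,J}$ denote the submatrix of $U$ with rows $I$ and columns $J$.

\begin{lemma}\label{L:minors}
For even $n$ there is an orthogonal skew-symmetric $n\times n$ matrix $U$ such that, for $|I|=|J|\ge1$, we have $\det U_{I,J}=0$ if and only if $I=J$ and $|I|$ is odd.
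\end{lemma}

\begin{proof}
Principal minors of odd order vanish by skew-symmetry. Fix any other $I,J$. We first find an orthogonal skew-symmetric matrix for which this one minor is nonzero. Note that $K=[n]\setminus(I\cup J)$ and $I\cap J$ have sizes of the same parity.

If these sizes are even, pair off the elements of $I\cap J$, pair off those of $K$, and match $I\setminus J$ with $J\setminus I$. Put the block $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ on each pair. The minor is then $\pm1$. If the sizes are odd, then $I\ne J$, and we can take one index from each of $I\cap J$, $I\setminus J$, $J\setminus I$ and $K$. On these four indices, in this order, put the block
\[ \frac1{\sqrt2}\begin{bmatrix}0&1&1&0\\-1&0&0&-1\\-1&0&0&1\\0&1&-1&0\end{bmatrix}, \]
and treat the other indices as before. The minor is then $\pm\frac12$.

Fix one orthogonal skew-symmetric $U_0$. Every other one equals $QU_0Q^T$ with $Q\in O(n)$, and conjugation by $\operatorname{diag}(-1,1,\dots,1)$ changes minors only by signs. So $Q\mapsto\det(QU_0Q^T)_{I,J}$ is a nonzero real analytic function on the connected manifold $SO(n)$, and its zero set is nowhere dense. Choose $Q$ outside these finitely many closed sets.
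\end{proof}

\begin{theorem}\label{T:half}
For even $n$ there is a union $X$ of two orthonormal bases of $\RR^n$ which does weak phase retrieval, has the projection property, and realizes exactly the $2^{n-2}$ cuts whose parts have odd size. The same holds for the $2n-1$ vectors left after deleting any member of $X$.
\end{theorem}

\begin{proof}
Take $U$ from Lemma \ref{L:minors}. For $p\ne0$ let $S_p$ be the support of $p$ and let $Z_p=\{j:(Up)(j)=0\}$. Every $I\subset Z_p$ with $|I|=|S_p|$ has $\det U_{I,S_p}=0$, so it equals $S_p$ and has odd size. As in the proof of the uncertainty principle in \cite{Tao}, this gives
\begin{equation}\label{E:unc}
|Z_p|\le|S_p|,\quad\mbox{with equality only if $Z_p=S_p$ and $|S_p|$ is odd.}
\end{equation}

Since $U^2=-\mathrm{Id}$, the matrix $R=(\mathrm{Id}+U)/\sqrt2$ is orthogonal and $R^2=U$. Let $X$ consist of the rows of $R^{-1}$ and of $R$. The frame coefficients of $Rp$ are the coordinates of $p$ and of $Up$.

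Let $(Rp,Rq)$ be a null pair. Then $S_p\cap S_q=\emptyset$ and $Z_p\cup Z_q=[n]$, so
\[ n\le|Z_p|+|Z_q|\le|S_p|+|S_q|\le n. \]
By \eqref{E:unc}, $J=S_p=Z_p$ has odd size and $S_q=Z_q=J^c$. The vectors $q$ and $Up$ both have support $J^c$, and their images under $U$ vanish on $J^c$. Choose $c$ so that $q-cUp$ vanishes at one point of $J^c$. Then \eqref{E:unc} forces $q=cUp$. Hence
\[ \sqrt2\,Rp=p+Up,\qquad\sqrt2\,Rq=-c\,(p-Up), \]
where $p$ has support $J$ and $Up$ has support $J^c$. By Proposition \ref{P:wpr}, $X$ does weak phase retrieval. It also has the projection property, and it realizes only cuts with odd parts.

Conversely, let $|J|$ be odd. As $U_{J,J}$ is singular, there is $p\ne0$ with $S_p\subset J\subset Z_p$, and \eqref{E:unc} gives $S_p=J=Z_p$. Then $(Rp,RUp)$ is a null pair which gives the cut $\{J,J^c\}$.

Finally, the sum of $\ip{u}{x_i}\ip{v}{x_i}$ over either basis is $\ip uv$. If all but one of these $2n$ products vanish, so does the last. Thus deleting one vector does not change the null pairs.
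\end{proof}

\begin{example}
For $n=4$ we may take
\[ U=\frac1{\sqrt3}\begin{bmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{bmatrix}. \]
The pair $(\sqrt3,0,0,0),\ (0,1,1,1)$ is ambiguous, and the four realized cuts are those which split off one coordinate.
\end{example}

\begin{corollary}\label{C:odd}
For odd $n\ge3$ there is a weak phase retrievable frame for $\RR^n$ which has the projection property and realizes $2^{n-3}$ cuts.
\end{corollary}

\begin{proof}
Take $X=\{x_i\}\subset\RR^{n-1}$ from Theorem \ref{T:half} and let $z=e_n-e_{n-1}$. A null pair $(u,v)$ of $\{z\}\cup\{x_i\}\cup\{x_i+z\}$ satisfies
\[ \ip uz\ip v{x_i}+\ip vz\ip u{x_i}=0\quad\mbox{for all }i. \]
If $\ip uz\ne0$, then $v$ is orthogonal to $z$ and to every $x_i$, which is impossible. So $u\perp z$, and likewise $v\perp z$. The null pairs are therefore those of $X$ with the last coordinate repeated.
\end{proof}

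There are $2^{2^{n-1}-1}$ families of cuts of $[n]$. Very few of them come from frames.

\begin{proposition}\label{P:count}
As $X$ runs through all frames for $\RR^n$, the set $\CC(X)$ takes at most $2^{O(n^5)}$ values.
\end{proposition}

\begin{proof}
The null pairs depend only on the span of the matrices $x_ix_i^T$, so we may assume that there are $m=n(n+1)/2$ vectors. A subspace contains a vector with no zero coordinate if and only if it lies in no coordinate hyperplane. So by \eqref{E:cut}, $\epsilon\in\CC(X)$ if and only if, for some $I\subset[m]$, the span of $\{x_i\}_{i\in I}\cup\{\epsilon x_i\}_{i\notin I}$ contains no $e_j$.

Consider the list of all $e_j$ and all $\epsilon x_i$ with $\epsilon\in\{\pm1\}^n$. It spans $\RR^n$, so the ranks of its sublists, and hence $\CC(X)$, are determined by which of its $n\times n$ determinants vanish. These are at most $(2^nm+n)^n=2^{O(n^2)}$ polynomials of degree at most $n$ in $mn$ variables. Now apply Theorem \ref{T:zero}.
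\end{proof}

\section{Frames for $\ell^2$ with Prescribed Null Pairs}

From now on $\Gamma=\NN$. We start with an orthonormal basis which has a finitely supported null pair $(w,\epsilon w)$ for every cut $\epsilon$. We then perturb and enlarge this basis so that selected null pairs acquire full support and all unwanted null pairs disappear.

For $i\ge1$ let
\[ g_i=\frac{e_{2i-1}+e_{2i}}{\sqrt2},\qquad h_i=\frac{e_{2i-1}-e_{2i}}{\sqrt2},\qquad r_i^\pm=\frac{h_i\pm g_{i+1}}{\sqrt2}. \]
Then $\mathcal R=\{g_1\}\cup\{r_i^\pm\}_{i\ge1}$ is an orthonormal basis of $\ell^2$. Put $B_0=\RR g_1$, $B_i=\spn\{r_i^+,r_i^-\}$ and
\[ H_N=B_0+\dots+B_N=\spn\{e_1,\dots,e_{2N},g_{N+1}\}. \]
Let $\Pi_N$ be the orthogonal projection onto $H_N$.

\begin{definition}
A sign sequence $\epsilon$ has a \textbf{break} at $i$ if
\[ \epsilon(2i-1)\ne\epsilon(2i)\qquad\mbox{or}\qquad\epsilon(2i-1)=\epsilon(2i)\ne\epsilon(2i+1)=\epsilon(2i+2). \]
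We call these breaks of the first and second kind, respectively.
\end{definition}

A sequence with no break at any $i\ge k$ is constant from the coordinate $2k-1$ on. Hence every cut has a break, and only finitely many cuts have their last break at a given place.

Throughout this section we fix compact, possibly empty, sets $T_i\subset\Omega\times\{0,1\}^\NN$ for $i\ge1$, their topological disjoint union $T$, and a $G_\delta$ set $G\subset T$. A point $t=(\epsilon_t,\omega_t)$ of $T_i$ is said to have \textbf{level} $i$. For such a point we assume:
\begin{enumerate}
\item[(T1)] $\epsilon_t$ has a break at $i$.
\item[(T2)] If $\epsilon_t$ has no break before $i$, then $\omega_t=0$ and $t\in G$.
\end{enumerate}
Choose open sets $O_1\supset O_2\supset\cdots$ in $T$ with intersection $G$. We may assume that
\begin{equation}\label{E:O}
T_i\subset O_j\quad\mbox{whenever }j\le2i+2,
\end{equation}
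since adding these $T_i$ to $O_j$ does not change the intersection.

Divide $T_1\cup\dots\cup T_N$ into classes according to the level, $\epsilon_t|_{[2N]}$ and $\omega_t|_{[N]}$. The finitely many nonempty classes are the \textbf{$N$-cells}. Cells are compact and open, and as $N$ varies they form a countable base for $T$.

For $t\in T_i$ let $w_t=h_i$ if the break at $i$ is of the first kind, and $w_t=r_i^+$ otherwise. Then $\epsilon_tw_t$ equals $\epsilon_t(2i-1)g_i$ or $\epsilon_t(2i-1)r_i^-$, respectively. In both cases
\begin{equation}\label{E:seed}
w_t\in B_i,\qquad\epsilon_tw_t\in B_{i-1}+B_i,\qquad(w_t,\epsilon_tw_t)\mbox{ is a null pair of }\mathcal R.
\end{equation}

\begin{definition}
A \textbf{configuration} $\xi=(X,u)$ consists of a family $X=\{x_\gamma\}$ in $\ell^2$, indexed by the disjoint union of $\mathcal R$ and $\NN$, and a continuous map $t\mapsto u_t$ from $T$ to $\ell^2$. Writing $v_t=\epsilon_tu_t$, we require:
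\begin{enumerate}
\item[(C1)] $\ip{u_t}{x_\gamma}\ip{v_t}{x_\gamma}=0$ for all $t$ and $\gamma$.
\item[(C2)] $u_t(j)=0$ whenever $j\equiv4\pmod8$ and $t\notin O_j$.
\end{enumerate}
The configuration has \textbf{order} $N$ if moreover:
\begin{enumerate}
\item[(a)] $x_r=r$ for $r\in\mathcal R\setminus H_N$. All other $x_\gamma$ lie in $H_N$, and only finitely many of them are nonzero.
\item[(b)] $u_t=w_t$ if $t$ has level greater than $N$.
\item[(c)] On each $N$-cell $s$, the vectors $u_t,v_t$ take constant values $u_s,v_s\in H_N$.
\end{enumerate}
\end{definition}

A configuration of order $N$ also has every larger order. By \eqref{E:O} and \eqref{E:seed}, we get a configuration $\xi_0$ of order $1$ by taking $x_r=r$ for $r\in\mathcal R$, $x_l=0$ for $l\in\NN$, and $u_t=w_t$. Define
\[ d(\xi,\xi')=\Big(\sum_\gamma\|x_\gamma-x'_\gamma\|^2\Big)^{1/2}+\sup_{t\in T}\|u_t-u'_t\|, \]
where an empty supremum is $0$. The configurations at finite distance from $\xi_0$ form a complete metric space.

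Fix $0<\eta<\frac12$. Let $\mathcal M$ be the set of $\xi$ with $d(\xi,\xi_0)<\eta$ which are limits of configurations of finite order. It is a nonempty open subset of a complete metric space, so Baire's theorem applies to it. For $\xi\in\mathcal M$, the analysis operator of $X$ is within $\eta$ of an isometry. So $X$ is a frame with bounds $(1-\eta)^2$ and $(1+\eta)^2$. Also $\|u_t\|>\frac12$ for all $t$.

We first put finitely many null pairs in general position.

\begin{lemma}\label{L:generic}
Let $\xi$ have order $N\ge2$. There are arbitrarily small vectors $z_s\in H_N$, one for each $N$-cell $s$, such that the vectors $p_s=u_s+z_s$ satisfy:
\begin{enumerate}
\item $q_s=\epsilon_tp_s$ lies in $H_N$ and does not depend on $t\in s$.
\item $z_s(j)=0$ if $s\not\subset O_j$, while $p_s(j)\ne0$ if $s\subset O_j$ and $j\le2N$.
\item The spaces $\spn\{p_s,q_s\}$ are two dimensional, and any two of them meet only in $0$.
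\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tilde e_j=e_j$ for $j\le2N$ and $\tilde e_{2N+1}=g_{N+1}$. For a cell $s$ of level $i$, let $M_s$ consist of the $j\le2N$ with $s\subset O_j$, together with $2N+1$ if $i=N$ and the break at $i$ is of the second kind. For $j\in M_s$ and $t\in s$ we have $\epsilon_t\tilde e_j=\epsilon_t(j)\tilde e_j$, and the sign $\epsilon_t(j)$ does not depend on $t$. This sign splits $M_s$ into $M_s^+$ and $M_s^-$. We take $z_s\in\spn\{\tilde e_j\}_{j\in M_s}$. In view of \eqref{E:O}, this gives (1) and the first half of (2).

By \eqref{E:O}, $M_s$ contains $[\min(2N,2i+2)]$, so $|M_s|\ge4$. The break at $i$ shows that both signs occur on $M_s\cap\{2i-1,2i,2i+1\}$. If there is also a break at some $k<i$, then each sign occurs at least twice on $M_s$. Indeed, a break of the first kind gives both signs on $\{2k-1,2k\}$, and one of the second kind gives each sign twice on $[2k+2]\subset[2i]$.

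We claim that for $s\ne s'$ the four sets $M_s^\pm,M_{s'}^\pm$ have distinct representatives. They are nonempty, and any three of them cover at least four points. By Hall's marriage theorem, it suffices to exclude that the same singleton $\{j\}$ is one of $M_s^\pm$ and one of $M_{s'}^\pm$. Suppose that it is. Then on both cells there is no break before the level. By (T2), $\omega_t=0$ on both cells and both lie in $G$, so $[2N]\subset M_s\cap M_{s'}$. On both cells $\epsilon_t$ is therefore constant on $[2N]\setminus\{j\}$ and has the opposite sign at $j$. As $\epsilon_t(1)=1$, the two restrictions to $[2N]$ agree. This restriction determines all breaks before $N$, so the levels agree too. Hence $s=s'$, which proves the claim.

Let $j_1,j_2,j_3,j_4$ represent $M_s^+,M_s^-,M_{s'}^+,M_{s'}^-$. Take $z_s=\lambda(\tilde e_{j_1}+\tilde e_{j_2})$ and $z_{s'}=\lambda(\tilde e_{j_3}+\tilde e_{j_4})$. As $\lambda\to\infty$, the four vectors $(p_s\pm q_s)/2\lambda$ and $(p_{s'}\pm q_{s'})/2\lambda$ tend to $\tilde e_{j_1},\dots,\tilde e_{j_4}$. So the Gram determinant of $p_s,q_s,p_{s'},q_{s'}$ is a nonzero polynomial in the perturbations. The same holds for the Gram determinant of $p_s,q_s$, and for $p_s(j)$ with $j\in M_s\cap[2N]$. These finitely many polynomials are simultaneously nonzero at points arbitrarily near the origin.
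\end{proof}

The next lemma is the main step. It adjusts the frame to the perturbed pairs, and at the same time excludes all other null pairs as far as they can be seen in $H_N$.

\begin{lemma}\label{L:step}
Let $\xi\in\mathcal M$ have order $N\ge2$. Arbitrarily near $\xi$ there are configurations $\xi'=(X',u')$ of finite order such that:
\begin{enumerate}
\item $u'_t(j)\ne0$ whenever $j\le2N$ and $t$ lies in an $N$-cell contained in $O_j$.
\item If $(x,y)$ is a null pair of $X'$ with $\Pi_Nx\ne0\ne\Pi_Ny$, then there is a $t$ of level at most $N$ such that, after possibly interchanging $x$ and $y$,
\[ \Pi_Nx\in\RR\,\Pi_Nu'_t\quad\mbox{and}\quad\Pi_Ny\in\RR\,\Pi_Nv'_t. \]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the set of $N$-cells. To each $s\in S$ assign two vectors $\rho_s,\sigma_s$, called its tags. The tags are distinct vectors of the form $r_k^+$ with $k\ge N+2$ and $k$ divisible by $4$. Their supports have the form $\{8l-1,\dots,8l+2\}$. These supports miss $[2N+2]$, contain no $j\equiv4\pmod8$, and are so far apart that the support of a member of $\mathcal R$ meets at most one of them.

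Let $\delta>0$ and take $z_s,p_s,q_s$ from Lemma \ref{L:generic}. Keep $u'_t=w_t$ at levels greater than $N$. For $t\in s\in S$ put
\[ u'_t=p_s+\delta(\rho_s+\epsilon_t\sigma_s),\qquad\mbox{so that}\qquad v'_t=q_s+\delta(\epsilon_t\rho_s+\sigma_s). \]
Then $u'$ is continuous, and (1) and (C2) follow from Lemma \ref{L:generic}(2). For each $A\subset S$ define $L_A:\ell^2\to H_N$ by
\[ L_Ax=\Pi_Nx-\frac1\delta\sum_{s\in A}\ip{x}{\rho_s}p_s-\frac1\delta\sum_{s\notin A}\ip{x}{\sigma_s}q_s. \]

\vskip5pt
\noindent{\bf Step 1}: For all $A$ and $t$, either $L_Au'_t=0$ or $L_Av'_t=0$.

If $t\in s\in S$, then $u'_t,v'_t$ are orthogonal to the tags of the other cells, and
\[ \Pi_Nu'_t=p_s,\qquad\Pi_Nv'_t=q_s,\qquad\ip{u'_t}{\rho_s}=\ip{v'_t}{\sigma_s}=\delta. \]
So $L_Au'_t=0$ if $s\in A$, and $L_Av'_t=0$ if $s\notin A$. Now let $t$ have level $i>N$. If $w_t$ is orthogonal to all tags, then $L_Aw_t=0$. Otherwise $r_i^+$ is a tag and $\ip{w_t}{r_i^+}\ne0$. By \eqref{E:seed}, $\epsilon_tw_t$ is then orthogonal to $r_i^+$, to all other tags and, since $i-1>N$, to $H_N$. Hence $L_Av'_t=0$.

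It follows that every vector of the form
\begin{equation}\label{E:adj}
L_A^*f=f-\frac1\delta\sum_{s\in A}\ip{f}{p_s}\rho_s-\frac1\delta\sum_{s\notin A}\ip{f}{q_s}\sigma_s,\qquad f\in H_N,
\end{equation}
satisfies (C1) for $u'$. So does every $r\in\mathcal R\setminus H_N$ which is not a tag. At levels greater than $N$ this is \eqref{E:seed}. For $t\in s$ we have
\[ \ip{u'_t}{r}\ip{v'_t}{r}=\delta^2\ip{\epsilon_t\sigma_s}{r}\ip{\epsilon_t\rho_s}{r}=0, \]
because the support of $r$ does not meet the supports of both tags.

\vskip5pt
\noindent{\bf Step 2}: The new frame.

If $f\in H_N$ is a multiple of a member of $X$, let $A(f)=\{s:\ip{f}{u_s}=0\}$. By (C1), $\ip{f}{v_s}=0$ for $s\notin A(f)$. Recall that $X$ is a frame whose members outside $H_N$ are orthogonal to $H_N$. So for each $s$ there are multiples $\alpha_s,\beta_s\in H_N$ of members of $X$ with $\ip{\alpha_s}{u_s}=\ip{\beta_s}{v_s}=1$. We choose them independently of $\delta$ and the $z_s$.

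Make the following replacements in $X$. The last column, computed from \eqref{E:adj}, is the limit of the new vector when $\delta$ is fixed and all $z_s\to0$.
\[
\begin{array}{l|l|l}
\mbox{old vector}&\mbox{new vector}&\mbox{limit}\\ \hline
x_\gamma\in H_N&L^*_{A(x_\gamma)}x_\gamma&x_\gamma\\[3pt]
\rho_s&-\delta L^*_{A(\alpha_s)\cup\{s\}}\alpha_s&\rho_s-\delta\alpha_s\\[3pt]
\sigma_s&-\delta L^*_{A(\beta_s)\setminus\{s\}}\beta_s&\sigma_s-\delta\beta_s
\end{array}
\]
Next let $F$ be a finite set doing phase retrieval in $H_N$, for example $\{\tilde e_j+\tilde e_k\}_{j\le k}$, and let $\kappa>0$. In finitely many of the places $l\in\NN$ with $x_l=0$, insert the vectors
\begin{equation}\label{E:new}
\kappa L_A^*f,\qquad A\subset S,\quad f\in F.
\end{equation}
Call the resulting family $X'$. By Step 1, $\xi'=(X',u')$ is a configuration. It has order $N'$ for any $N'\ge N$ such that $[2N']$ contains the supports of all tags. Only finitely many members of $X$ have changed, and $\|u'_t-u_t\|\le\|z_s\|+2\delta$ for $t\in s$. Choosing first $\delta$, then the $z_s$, and then $\kappa$ small makes $d(\xi,\xi')$ as small as we wish.

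\vskip5pt
\noindent{\bf Step 3}: Proof of (2).

For a vector $x$ with $\Pi_Nx\ne0$ let $\mathcal Z(x)=\{A\subset S:L_Ax=0\}$. Removing $s$ from $A$ changes $L_Ax$ by
\[ d_s=\delta^{-1}\big(\ip{x}{\rho_s}p_s-\ip{x}{\sigma_s}q_s\big). \]
By Lemma \ref{L:generic}(3), $d_s=0$ only if $x$ is orthogonal to both tags of $s$. There are three cases.
\begin{itemize}
\item All $d_s$ vanish. Then $L_Ax=\Pi_Nx$ for all $A$, and $\mathcal Z(x)$ is empty.
\item Exactly one $d_s$ is nonzero. Then $\mathcal Z(x)$ is empty, or it is $\{A:s\in A\}$ and $\Pi_Nx\in\RR p_s$, or it is $\{A:s\notin A\}$ and $\Pi_Nx\in\RR q_s$.
\item There are $s\ne s'$ with $d_s\ne0\ne d_{s'}$. These vectors are independent by Lemma \ref{L:generic}(3). So among four sets $A$ which agree outside $\{s,s'\}$, at most one is in $\mathcal Z(x)$. Thus $\mathcal Z(x)$ contains at most a quarter of the subsets of $S$.
\end{itemize}
Now let $(x,y)$ be as in (2). By \eqref{E:new}, $\ip{L_Ax}{f}\ip{L_Ay}{f}=0$ for all $A$ and all $f\in F$. Since $F$ has no null pair in $H_N$, every $A$ lies in $\mathcal Z(x)\cup\mathcal Z(y)$. This is possible only if these two sets are $\{A:s\in A\}$ and $\{A:s\notin A\}$ for one and the same $s$. Any $t\in s$ satisfies (2).
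\end{proof}

\begin{theorem}\label{T:construct}
Let $T$ and $G$ satisfy {\rm(T1)} and {\rm(T2)}, and let $0<\eta<\frac12$. There are a frame $X$ for $\ell^2$ with bounds $(1-\eta)^2,(1+\eta)^2$ and nonzero vectors $u_t$, $t\in T$, such that:
\begin{enumerate}
\item Up to order and scaling of the two vectors, the null pairs of $X$ are exactly the pairs $(u_t,\epsilon_tu_t)$.
\item $u_t$ has no zero coordinate if and only if $t\in G$.
\end{enumerate}
Consequently $X$ does weak phase retrieval and $\CC(X)=\{\epsilon_t:t\in G\}$.
\end{theorem}

\begin{proof}
For each $j$ and each cell $K\subset O_j$, let $\mathcal U_{K,j}$ be the set of $\xi\in\mathcal M$ with $u_t(j)\ne0$ for all $t\in K$. It is open because $K$ is compact and $u$ is continuous. It is dense by Lemma \ref{L:step}(1), applied with $N$ so large that $j\le2N$ and $K$ is a union of $N$-cells.

Write $x\odot y$ for the operator $f\mapsto\ip fxy+\ip fyx$, and let
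\[ D(\xi)=\{0\}\cup\{\lambda\,u_t\odot v_t:t\in T,\ |\lambda|\le4\}. \]
Let $\mathcal V_k$ be the set of $\xi\in\mathcal M$ such that, for every null pair $(x,y)$ of $X$ with $\|x\|,\|y\|\le1$, there is a $Q\in D(\xi)$ with
\begin{equation}\label{E:approx}
\|\Pi_k(x\odot y-Q)\Pi_k\|<1/k.
\end{equation}

To see that $\mathcal V_k$ is dense, take $\xi'\in\mathcal M$ from Lemma \ref{L:step} with $N\ge k$. For $t$ of level at most $N$ the unit vectors $w_t,\epsilon_tw_t$ lie in $H_N$, so $\|\Pi_Nu'_t\|,\|\Pi_Nv'_t\|>\frac12$. By Lemma \ref{L:step}(2), the left side of \eqref{E:approx} is then zero for a suitable $Q\in D(\xi')$. Here $Q=0$ if $\Pi_Nx$ or $\Pi_Ny$ vanishes.

To see that $\mathcal V_k$ is open, let $\xi_m\to\xi$ in $\mathcal M$, where $\xi_m\notin\mathcal V_k$ is witnessed by $(x^m,y^m)$. Passing to a subsequence, $x^m\to x$ and $y^m\to y$ weakly. The frame vectors converge in norm, so $\ip{x}{x_\gamma}\ip{y}{x_\gamma}=0$ for all $\gamma$. Each $Q\in D(\xi)$ is a norm limit of operators $Q_m\in D(\xi_m)$, and $\Pi_k$ has finite rank. So \eqref{E:approx} fails for every $Q\in D(\xi)$. The case $Q=0$ shows that $x\ne0\ne y$, and thus $\xi\notin\mathcal V_k$.

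By Baire's theorem some $\xi=(X,u)$ lies in all $\mathcal U_{K,j}$ and all $\mathcal V_k$. If $t\in G$, then for each $j$ some cell $K$ satisfies $t\in K\subset O_j$, so $u_t(j)\ne0$. If $t\notin G$, then $t\notin O_j$ for all large $j$, and (C2) gives a zero coordinate. This proves (2).

Each $(u_t,v_t)$ is a null pair by (C1). Conversely, let $(x,y)$ be a null pair of unit vectors. By \eqref{E:approx}, the nonzero operator $x\odot y$ is the weak operator limit of a bounded sequence $\lambda_ku_{t_k}\odot v_{t_k}$ with $|\lambda_k|\le4$. Since $\xi$ is a limit of configurations of finite order, $\sup_{t\in T_i}\|u_t-w_t\|\to0$ as $i\to\infty$. So $u_t\to0$ weakly as the level of $t$ tends to infinity, and the levels of the $t_k$ must be bounded. By compactness and continuity, $x\odot y=\lambda u_t\odot v_t$ for some $t$ and some $\lambda\ne0$. Comparing the zero sets of the quadratic forms gives $x^\perp\cup y^\perp=u_t^\perp\cup v_t^\perp$. Hence $\{\RR x,\RR y\}=\{\RR u_t,\RR v_t\}$, which proves (1).

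The last assertion follows from Proposition \ref{P:wpr} and \eqref{E:cut}.
\end{proof}

\section{Classifying the Cuts in $\ell^2$}

The space $\Omega$ is a Cantor set with one point removed. So it is Polish, and its $F_\sigma$ subsets are the countable unions of compact sets.

\begin{theorem}\label{T:main}
Let $\mathcal F\subset\Omega$ be a family of cuts of $\NN$.
\begin{enumerate}
\item There is a weak phase retrievable frame $X$ for $\ell^2$ with $\CC(X)=\mathcal F$ if and only if $\mathcal F$ is analytic.
\item There is such a frame with the projection property if and only if $\mathcal F$ is an $F_\sigma$ set.
\end{enumerate}
In both parts the frame bounds can be taken arbitrarily close to $1$. In {\rm(2)} we can also arrange that each cut in $\mathcal F$ comes from only one null pair, up to order and scaling.
\end{theorem}

\begin{proof}
$(1)\ \Rightarrow$: The set of $(\epsilon,u)\in\Omega\times\ell^2$ such that $u$ has no zero coordinate and $(u,\epsilon u)$ is a null pair is Borel. By \eqref{E:cut}, its projection is $\CC(X)$.

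\vskip5pt
$(1)\ \Leftarrow$: Write $\mathcal F$ as the projection of a $G_\delta$ set $W\subset\Omega\times\{0,1\}^\NN$. Let
\begin{align*}
T_i'&=\{(\epsilon,\omega):\epsilon\in\Omega\mbox{ has a break at $i$ and exactly one break before }i\},\\
T_i''&=\{(\epsilon,0):\epsilon\in\mathcal F\mbox{ has its only break at }i\}.
\end{align*}
The first set is compact and the second is finite. Put $T_i=T_i'\cup T_i''$, and define $G$ by $G\cap T_i=(W\cap T_i')\cup T_i''$. Then $G$ is a $G_\delta$ set, (T1) and (T2) hold, and $\{\epsilon_t:t\in G\}=\mathcal F$. Apply Theorem \ref{T:construct}.

\vskip5pt
$(2)\ \Rightarrow$: We use weak compactness, as is done for point spectra (see \cite{Nie}). Let $E_k$ be the set of $(\epsilon,u)\in\{\pm1\}^\NN\times\ell^2$ with
\[ \epsilon(1)=u(1)=1,\qquad\|u\|\le k,\qquad\ip{u}{x_i}\ip{u}{\epsilon x_i}=0\mbox{ for all }i. \]
The maps $\epsilon\mapsto\epsilon x_i$ are norm continuous, so $E_k$ is compact when $\ell^2$ has the weak topology. If $(\epsilon,u)\in E_k$, then $(u,\epsilon u)$ is a null pair. So $\epsilon$ is not constant, and $u$ has no zero coordinate by the projection property. By \eqref{E:cut}, $\CC(X)$ is the union of the projections of the compact sets $E_k$.

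\vskip5pt
$(2)\ \Leftarrow$: The difference of two compact subsets of $\{\pm1\}^\NN$ is a countable disjoint union of compact sets, because every open set is a disjoint union of cylinders. So $\mathcal F$ is a disjoint union of compact sets $K_1,K_2,\dots$, some of which may be empty. For $\epsilon\in K_p$, let $i(\epsilon)$ be the smallest $i\ge p$ at which $\epsilon$ has a break. If there is no such $i$, let $i(\epsilon)$ be the place of its last break.

The set $C_i=\{\epsilon\in\mathcal F:i(\epsilon)=i\}$ is the union of closed subsets of $K_1,\dots,K_i$ and a finite set, so it is compact. Apply Theorem \ref{T:construct} with $T_i=C_i\times\{0\}$ and $G=T$. No null pair of the resulting frame has a zero coordinate, so the frame has the projection property. Finally, $t\mapsto\epsilon_t$ is a bijection of $T$ onto $\mathcal F$, which gives the uniqueness.
\end{proof}

\begin{corollary}\label{C:all}
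There is a weak phase retrievable frame $X=\{x_i\}$ for $\ell^2$, with bounds arbitrarily close to $1$, such that:
\begin{enumerate}
\item For every nonempty proper subset $J$ of $\NN$ there are vectors $a,b$ with supports exactly $J,J^c$ and $|\ip{a}{x_i}|=|\ip{b}{x_i}|$ for all $i$.
\item For every proper subset $J$ of $\NN$, $\{P_Jx_i\}$ does phase retrieval in $\ell^2(J)$.
\item For every $j$, $X\cup\{e_j\}$ does phase retrieval in $\ell^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\mathcal F=\Omega$ in Theorem \ref{T:main}(2). This gives (1) and (2). Every null pair $(u,v)$ of $X$ has $u(j)v(j)\ne0$, which gives (3).
\end{proof}

\begin{remark}
The projection property is a real restriction. By Theorem \ref{T:main}(1), the set of cuts of a weak phase retrievable frame need not be Borel. For a concrete example, the cuts with both parts infinite form a dense $G_\delta$ set with dense complement, which is not an $F_\sigma$ set by Baire's theorem. This family is $\CC(X)$ for some weak phase retrievable frame, but for none with the projection property.
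\end{remark}

\begin{remark}
We have not classified the partitions of pairs with common zeros. These cannot be prescribed freely: if $e_1,e_2$ and $e_2,e_3$ are ambiguous pairs, then so is $e_1,e_3$.
\end{remark}

\begin{remark}
Infinite dimension is essential in Theorem \ref{T:main}, by Proposition \ref{P:count}. Theorem \ref{T:half} and Corollary \ref{C:odd} give the largest number of cuts of a weak phase retrievable frame for $\RR^n$ to within a factor of $2$ for even $n$, and of $4$ for odd $n$. We do not know its exact value in general.
\end{remark}

\end{document}
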